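# Unsupervised learning by wide Hebbian/anti-Hebbian networks: convergence to the global optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks of rectifying neurons with Hebbian feedforward and anti-Hebbian lateral plasticity perform gradient descent-ascent on the dual of a nonconvex learning principle. It has been unclear whether they solve that principle, which has local optima and is NP-hard in general. Here we prove that wide networks do. We study the nonnegative similarity matching case of the softened correlation game, on an arbitrary finite dataset. The feedforward weights start at random values of either sign, and the lateral weights relax at least twice as fast as the feedforward weights. With probability tending to one as the number of neurons grows, continuous-time learning converges to an exact global optimum of both the primal and the dual problem. For Gaussian initial weights the failure probability is exponentially small. No noise is injected, and convergence is proved rather than assumed. The proof combines a Łojasiewicz inequality that is uniform over all widths with a topological argument, which finds a neuron whose excitation would outgrow its inhibition at any suboptimal steady state.**

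***Index Terms*—neural networks, Hebbian learning, global optimality**

## I. Introduction

A layer of neurons can learn features without supervision if its feedforward connections are Hebbian and its lateral connections are anti-Hebbian [1]. Such networks have been derived from the similarity matching principle [2], [3] and from the correlation game [4]. In both cases, the plasticity rules carry out gradient descent-ascent (GDA) on a dual problem.

Deriving a network from a principle does not show that the network attains the optimum. Luther, Yang, and Seung [5], whose softened correlation game unifies the two principles, identified three ways for GDA to fall short. There could be a duality gap, learning could fail to converge, or it could converge to an optimum that is only local. They gave a sufficient condition for strong duality and studied convergence numerically. Their theory set local optima aside, although in their experiments GDA with fast inhibition reached nearly the same objective value as primal gradient ascent.

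More is known for linear neurons, where the optimum is given by principal component analysis. Pehlevan et al. [3] analyzed local stability. Centorrino et al. [6] studied convergence with separated time scales, and Lipshutz and Lipshutz [7] proved global stability with equal time scales. Rectification makes the problem much harder. It creates spurious local optima [8], and computing the optimal value becomes NP-hard [9].

Here we show that, for nonnegative similarity matching, a wide and randomly initialized network avoids all three failures. The only condition on the time scales is a factor of two, whatever the data. To our knowledge, this is the first global optimality theorem for a nonlinear Hebbian/anti-Hebbian network on arbitrary data.

The closest earlier result is that of Chizat and Bach [10] for gradient flow in wide two-layer networks (see also Ref. [11]). From them we borrow the strategy of using homogeneity and topology to show that some neurons must grow without bound near a suboptimal state. Their theorem assumes that the infinite-width flow converges, and gives optimality in the limit of infinite width and time. We prove convergence, and obtain exact optimality at finite width. Moreover, GDA is not a gradient flow. Each neuron carries a memory of its past activity in its lateral connections, and the random initialization gives no direct control over this memory. The factor of two is what allows us to bound it.

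## II. The learning principle and its dual

Let $U$ be an $m\times T$ real matrix whose columns $u_1,\dots,u_T$ are the inputs. Zero inputs evoke no activity, so we discard them. The outputs of $n$ neurons form an $n\times T$ matrix $X\ge0$. Inequalities are entrywise, and matrix norms and inner products are Frobenius. With $G=U^\intercal U$ and $K=X^\intercal X$, the principle is to maximize

$$F(X)=\tfrac12\|XU^\intercal\|^2-\tfrac14\|XX^\intercal\|^2=\tfrac14\|G\|^2-\tfrac14\|K-G\|^2. \tag{1}$$

This is the case $D=0$, $\kappa=0$ of Ref. [5], with $\gamma$, $\mu$, and the factors of $1/T$ removed by rescaling. As in Ref. [2], the feedforward weights may have either sign.

As $n$ varies, the matrices $K$ fill out the closed convex cone generated by $\{\xi\xi^\intercal:\xi\ge0\}$, known as the completely positive cone. Let $K_*$ be the point of this cone nearest to $G$, and let $F_*$ be the corresponding value of Eq. (1). No network of any width can exceed $F_*$. The usual properties of projection onto a cone give

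$$\|K-K_*\|^2\le4\,(F_*-F(X)), \tag{2}$$

and $K=K_*$ if and only if

$$\langle K-G,K\rangle=0,\qquad |U\xi|\le\|X\xi\|\ \text{ for all }\xi\ge0. \tag{3}$$

The dual problem is

$$\max_W\inf_{L\ge0}R(W,L),\qquad R(W,L)=\sup_{X\ge0}\mathcal F(W,L,X), \tag{4}$$

where

$$\begin{aligned}\mathcal F&=\langle WU,X\rangle-\tfrac12\langle X,LX\rangle-\tfrac12\|W\|^2+\tfrac14\|L\|^2\\&=F(X)-\tfrac12\|W-XU^\intercal\|^2+\tfrac14\|L-XX^\intercal\|^2 .\end{aligned} \tag{5}$$

## III. Learning from random initial weights

In continuous time, GDA takes the form

$$\dot W=XU^\intercal-W,\qquad \dot L=r\,(XX^\intercal-L), \tag{6}$$

$$X=\arg\max_{X\ge0}\left\{\langle WU,X\rangle-\tfrac12\langle X,LX\rangle\right\}. \tag{7}$$

Here $r$ is the ratio of the lateral to the feedforward relaxation rate. If Eqs. (40) and (41) of Ref. [5] are given learning rates $\eta_W$ and $\eta_L$, then $r=\eta_L\mu/(\eta_W\gamma)$.

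We start from $L(0)=\epsilon_0I$ with $\epsilon_0>0$. Then

$$L=\epsilon I+A,\qquad \epsilon(t)=\epsilon_0e^{-rt},\qquad A(t)=r\int_0^te^{-r(t-s)}X(s)X(s)^\intercal ds. \tag{8}$$

Thus $L$ stays nonnegative and positive definite, and Eq. (7) is the unique steady state of the neural activity dynamics.

**Theorem 1.** *Fix any $U$, any $r\ge2$, any $\epsilon_0>0$, and any probability distribution $\pi$ on $\mathbb R^m$ with full support and finite second moment. Draw the rows of $\sqrt n\,W(0)$ independently from $\pi$. With probability tending to one as $n\to\infty$, the following hold.*

1) *$(W,L,X)$ converges as $t\to\infty$ to a steady state $(W_\infty,L_\infty,X_\infty)$.*
2) *$X_\infty$ is a global solution of the primal problem, and $(W_\infty,L_\infty)$ is a global solution of the dual problem. Both have value $F_*$.*
3) *$\|X(t)^\intercal X(t)-K_*\|^2\le C/(1+t)$ for all $t\ge0$.*

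*If $\pi$ is Gaussian, the failure probability is at most $Ce^{-cn}$. The constants $c,C>0$ do not depend on $n$.*

**Remark 1.** Suboptimal outcomes can have open basins at every width. Take $U=(1,-1)$, for which $K_*=I$. If all initial weights are positive, they stay positive and the second input never evokes a response. For a centered Gaussian this has probability $2^{-n}$, so the exponential form of the bound cannot be improved.

**Remark 2.** If $U\ge0$, then $W_\infty=X_\infty U^\intercal\ge0$. The learned connections are then excitatory, and also solve the sign-constrained dual of Ref. [5].

**Remark 3.** For fixed $n$, the online algorithm tracks Eq. (6) in probability over any bounded time interval as its step size tends to zero [12]. In this limit it inherits statement 3) at each fixed time.

The theorem also determines which features are learned whenever the optimum is identifiable. An example is nonnegative source separation, for which this network was proposed in Ref. [13].

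**Corollary 1.** *Suppose that $U=OS$, where $O$ has orthonormal columns and the rows of $S\ge0$ are sources, each of which is the only active source in some sample. On the event of Theorem 1, every row of $X_\infty$ is a nonnegative multiple of a single source, and every source is represented.*

*Proof.* $G=S^\intercal S$ is completely positive, so $X_\infty^\intercal X_\infty=S^\intercal S$. Since $S$ has full row rank, $X_\infty=O'S$ for some $O'$ with orthonormal columns. The pure samples show that $O'\ge0$, so its columns have disjoint supports. □

The next three sections prove Theorem 1. Throughout, $k=1-1/r$, and $c,C$ are positive constants that may change from line to line.

## IV. Convergence at every width

We treat finite and infinite networks together. A *population* is a probability space whose points label the neurons. The columns of $W$ and $X$ lie in its Hilbert space $H$ of square-integrable functions. Transposes are adjoints, $A$ is a Hilbert–Schmidt operator, and matrix norms are Hilbert–Schmidt norms. A network of $n$ neurons is the uniform distribution on $n$ points, with the rows of $W$ and $X$ multiplied by $\sqrt n$. In every population $K$ is completely positive, so Eqs. (1)–(3) still apply.

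Call $(X,Z)$ *complementary* if $X\ge0$, $Z\ge0$, and $\langle X,Z\rangle=0$. Eq. (7) says that $X$ and $Z=LX-WU$ are complementary, or equivalently

$$\epsilon X=[WU-AX]^+. \tag{9}$$

Any two complementary pairs satisfy $\langle Z-Z',X-X'\rangle\le0$. For two settings of the weights, this gives

$$\langle X-X',L(X-X')\rangle\le\langle (W-W')U-(L-L')X',\,X-X'\rangle. \tag{10}$$

Hence $X$ is locally Lipschitz in $(W,L)$, and $\|X\|\le\|WU\|/\epsilon$. The dynamics therefore has a unique solution for all $t\ge0$. On bounded time intervals it is Lipschitz in $W(0)$, uniformly over bounded initial conditions and over populations.

In this section we assume $\|W(0)\|\le B$. Constants depend only on $U,r,\epsilon_0,B$. Define the residuals

$$P=XU^\intercal-W,\qquad Q=XX^\intercal-A,\qquad \Delta=\left(\|P\|^2+\|Q\|^2+\epsilon\right)^{1/2},$$

so that $\dot W=P$ and $\dot A=rQ$. Our first step combines the objective with squared velocities, in the spirit of the Lyapunov functions of Refs. [14], [15].

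**Lemma 1.** *The norms of $W$, $A$, and $X$ are at most $C$ for all time. For a suitable constant $C_1$, the function*

$$V=F(X)-\frac k4\|P\|^2-\frac{r-1}{8}\left(\|Q\|^2-2\epsilon\|X\|^2\right)-C_1\epsilon$$

*satisfies*

$$\dot V\ge c\Delta^2\ \text{ a.e.},\qquad c\Delta^2\le F(X)-V\le C\Delta^2. \tag{11}$$

*Proof.* $X(t)$ is locally Lipschitz, so it is differentiable almost everywhere. At such times $\langle Z,\dot X\rangle=0$, because $s\mapsto\langle Z(t),X(s)\rangle$ is minimized at $s=t$. The gradient $\nabla F=X(G-K)$ obeys

$$\nabla F+Z=PU-QX+\epsilon X. \tag{12}$$

Put $\alpha=\langle PU,\dot X\rangle$ and $\beta=\langle QX-\epsilon X,\dot X\rangle$. Since $\dot L=r(Q-\epsilon I)$, applying Eq. (10) at neighboring times gives $\alpha\ge r\beta$. Differentiation yields

$$\dot F=\alpha-\beta,\qquad \frac{d}{dt}\frac{\|P\|^2}{2}=\alpha-\|P\|^2,$$

$$\frac{d}{dt}\,\frac{\|Q\|^2-2\epsilon\|X\|^2}{4}=\beta-\frac r2\left(\|Q\|^2-\epsilon\|X\|^2\right).$$

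Let $V_0$ denote $V$ without its last term. Then

$$\dot V_0=\frac{r+1}{2r}(\alpha-r\beta)+\frac k2\|P\|^2+\frac{r(r-1)}4\left(\|Q\|^2-\epsilon\|X\|^2\right).$$

Because $\|K\|^2\ge\|X\|^4/T$, there is a constant $C_0$ with

$$C_0-V_0\ge\|X\|^2+c\left(\|P\|^2+\|Q\|^2\right).$$

The derivative of $C_0-V_0$ is thus at most $C\epsilon\,(C_0-V_0)$. As $\epsilon$ is integrable, Gronwall's inequality bounds $X,P,Q$, and hence $W,A$. Taking $C_1$ large gives Eq. (11). □

The next lemma shows that a single finite list contains the objective values of all steady states at all widths.

**Lemma 2.** *There is a finite set $\mathcal C\subset(-\infty,F_*]$, depending only on $U$, with the following property. For each $B'$ there are $\theta\in[1/2,1)$ and $C$ such that*

$$\operatorname{dist}(F(X),\mathcal C)^\theta\le C\,\|X(G-K)+Z\| \tag{13}$$

*for every population and every complementary pair with $\|X\|\le B'$.*

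*Proof.* Both sides of Eq. (13), as well as $\|X\|$, depend only on the $2T\times2T$ Gram matrix of the columns of $(X,Z)$. This matrix lies in the convex cone generated by

$$\{vv^\intercal: v=(x,z)\ge0,\ x\cdot z=0,\ |v|=1\}.$$

The cone is closed, since its generators form a compact set of matrices of trace one. By Carathéodory's theorem, the Gram matrix is a nonnegative combination of at most $n_0=T(2T+1)$ generators. It therefore suffices to prove Eq. (13) for $n_0\times T$ matrices.

For these, let $g(X)$ be the minimum of $\|\nabla F(X)+Z\|$ over $Z$ complementary to $X$. This is the least norm of a subgradient of $-F$ restricted to the orthant. It is lower semicontinuous. Its zeros, the critical points, satisfy $\|K\|^2=\langle K,G\rangle$, so they form a compact set.

We use the nonsmooth Łojasiewicz inequality [16, Theorem 3.1]. For a semialgebraic function $f$ that is continuous on its closed domain, each critical point $\bar X$ has a neighborhood on which $|f-f(\bar X)|^\theta$ is at most a constant times the least subgradient norm, for some $\theta\in(0,1)$.

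Cover the critical set by finitely many such open neighborhoods, and let $\mathcal C$ consist of the corresponding values $F(\bar X)$. On the remainder of $\{X\ge0,\ \|X\|\le B'\}$, the function $g$ is bounded away from zero. Taking $\theta$ to be the largest of the exponents and $1/2$ proves the claim. □

Combining Eqs. (11)–(13), and using the boundedness of $\Delta$, we find

$$\operatorname{dist}(V,\mathcal C)^\theta\le C\Delta. \tag{14}$$

**Lemma 3.** *In every population, $\int_0^\infty\Delta\,dt<\infty$. There is an $X_\infty\ge0$ such that $W\to X_\infty U^\intercal$, $A\to X_\infty X_\infty^\intercal$, and $V\to F(X_\infty)\in\mathcal C$. With $K_\infty=X_\infty^\intercal X_\infty$, the pair $(X_\infty,\,X_\infty(K_\infty-G))$ is complementary. If $\Pi$ is the orthogonal projection onto the range of $X_\infty$, then*

$$\Pi X(t)\to X_\infty,\qquad \|X(t)-X_\infty\|^2\le C\Delta(t)+o(1). \tag{15}$$

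*Proof.* $V$ increases strictly to a limit $V_\infty\le F_*$. By Eq. (11), $\Delta(t_i)\to0$ along some sequence $t_i\to\infty$, so $V_\infty\in\mathcal C$ by Eq. (14). For large $t$ we have $\operatorname{dist}(V,\mathcal C)=V_\infty-V$, and therefore

$$-\frac d{dt}(V_\infty-V)^{1-\theta}\ge c\Delta .$$

Thus $\Delta$ is integrable, and $W,A$ converge in norm to limits $W_\infty,A_\infty$.

The operator $A_\infty$ is the limit of $X(t_i)X(t_i)^\intercal$, so its rank is at most $T$. Let $\Pi$ project onto its range. Then

$$\|(I-\Pi)X\|^2\le\sqrt T\,\|XX^\intercal-A_\infty\|\le C\Delta+o(1).$$

Hence a subsequence of $X(t_i)$ converges in norm to some $X_\infty$. Passing to the limit along it identifies $W_\infty$, $A_\infty$, and $V_\infty$, and gives complementarity. The ranges of $A_\infty$ and $X_\infty$ coincide.

Finally, apply Eq. (10) to the limiting state and the state at time $t$. It gives $\|X_\infty^\intercal(X(t)-X_\infty)\|^2\to0$, so $\Pi X(t)\to X_\infty$. □

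Since $A_\infty$ may be singular, Lemma 3 still allows brief excursions of $X(t)$. However, for each $\delta>0$, the times at which $\|X(t)-X_\infty\|>\delta$ have finite total measure.

## V. Dynamics of a single neuron

We now turn to the *infinite network*. Its population is $(\mathbb R^m,\pi)$, and neuron $\omega$ has initial weight vector $\omega$. A neuron is described by its feedforward weights $w\in\mathbb R^m$, its lateral weights $\ell\in H$, and its responses $x\in\mathbb R^T$ to the $T$ inputs. Given the network trajectory $X(t)$, define these for every $\omega$ by

$$\dot w=Ux-w,\qquad \dot\ell=r\,(X(t)x-\ell),\qquad \epsilon x=[U^\intercal w-X(t)^\intercal\ell]^+, \tag{16}$$

with $w(0)=\omega$ and $\ell(0)=0$. On bounded time intervals the solution is Lipschitz in $\omega$.

These solutions are the rows of the network. Indeed, the matrix $\hat X$ with rows $x(t;\omega)$ satisfies

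$$\epsilon\hat X(t)=\Big[e^{-t}W(0)U+\int_0^t\hat X(s)\left(e^{-(t-s)}G-re^{-r(t-s)}X(s)^\intercal X(t)\right)ds\Big]^+ .$$

So does $X$, by Eq. (9). Gronwall's inequality gives $\hat X=X$, and consequently

$$\|W(t)\|^2=\int|w(t;\omega)|^2\,d\pi(\omega). \tag{17}$$

Since $\ell\ge0$, a response $x_j>0$ requires $u_j\cdot w>0$. In particular, $e^t|w|$ is nondecreasing. We measure the balance between excitation and inhibition using

$$N=|w|^2-\|\ell\|^2/r,\qquad J=k\|\ell\|^2+\epsilon|x|^2 .$$

The identity $x\cdot(U^\intercal w-X^\intercal\ell)=\epsilon|x|^2$ gives

$$\dot N=2J-2N,\qquad N(t)=e^{-2t}|\omega|^2+2\int_0^te^{-2(t-s)}J\,ds. \tag{18}$$

Thus $N>0$ and $w\ne0$ whenever $\omega\ne0$.

The gain $1/\epsilon$ in Eq. (16) diverges with time. Nevertheless, the accumulated activity of a neuron is controlled by its present weights.

**Lemma 4.** *There is a constant $C$, depending only on $U$, such that every neuron satisfies*

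$$\int_0^te^{-(t-s)}|x(s)|\,ds\le C|w(t)|. \tag{19}$$

*Proof.* Let $E_j$ be the orthogonal projection onto $u_j^\perp$. Consider a finite path $v_0,\dots,v_f$ in which each step applies some $E_j$. We claim that its length is at most $C(|v_0|^2-|v_f|^2)^{1/2}$. Bounds of this type are known [17], and we include a proof by induction on the number of allowed indices $j$.

With no allowed indices the claim is trivial. In general we may assume that $v_0$ lies in the span of the allowed $u_j$, since its orthogonal component affects neither side. Cut the path into blocks, ending each block as soon as it has used every allowed index. The final block may be incomplete.

Apart from its last step, a block omits some index. By induction and the Pythagorean theorem, a block from $v$ to $v'$ has length at most $C(|v|^2-|v'|^2)^{1/2}$. This proves the claim if no block is complete. A complete block visits every allowed hyperplane, so its length is at least $c|v|$, and hence $|v'|^2\le(1-c)|v|^2$. Summing a geometric series bounds the total length by $C|v_0|$. The first complete block gives $c|v_0|^2\le|v_0|^2-|v_f|^2$, which proves the claim.

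Let $\phi(v)$ be the supremum of the lengths of paths starting at $v$. It is a seminorm, with $\phi(v)\le C|v|$ and

$$\phi(v)\ge|v-E_jv|+\phi(E_jv).$$

Any subgradient $g$ of $\phi$ at $v$ therefore satisfies $g\cdot(v-E_jv)\ge|v-E_jv|$. If $u_j\cdot v>0$, this says $g\cdot u_j\ge|u_j|$. For $v=e^tw$ we have $\dot v=e^tUx$, so almost everywhere

$$\frac d{dt}\phi(v)\ge e^t\sum_jx_j|u_j| .$$

Integration gives Eq. (19). □

## VI. Global optimality

**Theorem 2.** *If $r\ge2$, the infinite network satisfies $K_\infty=K_*$.*

Lemma 3 supplies the first condition of Eq. (3). Suppose that the second fails, so that for some $\xi\ge0$,

$$|U\xi|=1,\qquad a:=\|X_\infty\xi\|<1. \tag{20}$$

Intuitively, a neuron with response pattern $\xi$ would learn more excitation than inhibition. We will find a neuron whose weights combine its own recent activity with this pattern, and then show that it grows without bound.

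**Definition 1.** A *$\delta$-certificate* for a neuron at a given time consists of vectors $Y,Y'\in\mathbb R^T$ and $M\in\operatorname{range}\Pi$ such that

$$0\le Y\le Y',\qquad |w-UY|\le\delta|w|,\qquad \|M+\Pi\ell/r-X_\infty Y'\|\le\delta|w|. \tag{21}$$

Its *score* is $\rho=N/\|M\|^2\in(0,\infty]$.

The threshold for growth will turn out to be $\rho=1/k$.

**Lemma 5.** *Assume Eq. (20). There are constants $\rho_0>1/k$ and $C$ with the following property. For every $\delta>0$ and all sufficiently large $t$, a nonempty open set of neurons have $\delta$-certificates with $|Y'|\le C|w|$ and score at least $\rho_0$.*

*Proof.* Restrict to $|\omega|=1$, and define

$$y=\int_0^te^{-2(t-s)}x\,ds,\qquad z=w-Uy.$$

Then $\dot z=w-2z$, so

$$z=e^{-2t}\omega+\int_0^te^{-2(t-s)}w\,ds. \tag{22}$$

We first select a neuron at time $t$. If $w=pUy$ for some $\omega$ and some $p\in[0,1]$, select that neuron and set $q=0$.

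Otherwise, $w-pUy$ is a homotopy from $w$ to $z$ through maps from the unit sphere to $\mathbb R^m\setminus\{0\}$. The learning dynamics is such a homotopy from the identity to $w$. Hence $\omega\mapsto z/|z|$ is homotopic to the identity of the sphere, and is onto. Select a neuron with $z=qU\xi$ and $q>0$, and set $p=1$.

In either case $w=U(py+q\xi)$. Define

$$Y=py+q\xi,\qquad Y'=y+q\xi,$$

$$M=qX_\infty\xi+\Big(1-\frac2r\Big)\int_0^te^{-2(t-s)}\,\Pi\ell\,ds .$$

By Lemma 4, both $|y|$ and $q$ are at most $C|w|$, and so is $|Y'|$. Using $Xx=\ell+\dot\ell/r$ and integrating by parts,

$$M+\Pi\ell/r-X_\infty Y'=\int_0^te^{-2(t-s)}\left(\Pi X(s)-X_\infty\right)x\,ds .$$

By Lemma 4 and Eq. (15), the norm of this expression is at most

$$C|w|\,\sup_{s\le t}e^{-(t-s)}\|\Pi X(s)-X_\infty\|=o(1)\,|w| .$$

Here and below, $o(1)$ is uniform over neurons as $t\to\infty$.

It remains to bound the score. Eq. (16) implies

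$$w\cdot U\xi\le\langle X\xi,\ell\rangle+\epsilon\,\xi\cdot x\le\left(\|X\xi\|^2/k+\epsilon|\xi|^2\right)^{1/2}J^{1/2}.$$

By Eq. (15) and the integrability of $\Delta$, we have $2\int_0^te^{-2(t-s)}\|X\xi\|^2ds\to a^2$. Now $q$ is either zero or $z\cdot U\xi$. Therefore Eqs. (18) and (22) and the Cauchy–Schwarz inequality give

$$q\le\frac{a+o(1)}2\sqrt{N/k},\qquad \Big\|\int_0^te^{-2(t-s)}\ell\,ds\Big\|\le\frac12\sqrt{N/k}.$$

The term $e^{-2t}\omega$ was absorbed using $\sqrt N\ge e^{-t}$. Because $r\ge2$, the coefficient $1-2/r$ is nonnegative, and

$$\|M\|\le\frac{a^2+1-2/r+o(1)}{2}\sqrt{N/k}=\Big(k-\frac{1-a^2}2+o(1)\Big)\sqrt{N/k}.$$

Set $b=k-(1-a^2)/4\in(0,k)$ and $\rho_0=k/b^2>1/k$. For large $t$, the selected neuron satisfies all the required norm and score bounds strictly, after enlarging $C$ if necessary. By continuity, the same $Y,Y',M$ work on a neighborhood of $\omega$ in $\mathbb R^m$. □

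**Lemma 6.** *If $\delta$ is sufficiently small and $t_0$ is sufficiently large, every neuron supplied by Lemma 5 at time $t_0$ has $N(t)\to\infty$.*

*Proof.* Constants in this proof do not depend on $\delta$ or $t_0$. Call a time $t\ge t_0$ *good* if $\|X(t)-X_\infty\|\le\delta$. Choose $t_0$ so large that the other times after $t_0$ have total measure at most $\delta$. Also require $\epsilon\le\delta$ and $\|\Pi X-X_\infty\|\le\delta$ for all $t\ge t_0$.

*Step 1: The certificate persists.* Evolve it by

$$\dot Y=x-Y,\qquad \dot Y'=x-Y',\qquad \dot M=k\Pi\ell-M .$$

This preserves $0\le Y\le Y'$. The errors $e_1=w-UY$ and $e_2=M+\Pi\ell/r-X_\infty Y'$ obey

$$\dot e_1=-e_1,\qquad \dot e_2=-e_2+(\Pi X-X_\infty)x .$$

By Lemma 4 and the monotonicity of $e^t|w|$, we have a $C\delta$-certificate with $|Y'|\le C|w|$ for all $t\ge t_0$.

Consider a good time at which $J\le k\rho_0N$. Then $|w|$ and $\|\ell\|$ are at most $C\sqrt N$, and $\epsilon|x|\le C\sqrt{\delta N}$. So Eq. (16) gives, entrywise,

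$$U^\intercal w\le X_\infty^\intercal\ell+C\sqrt{\delta N}. \tag{23}$$

Take the inner product with $Y$. Since $X_\infty^\intercal\ell\ge0$, we may replace $Y$ by $Y'$ on the right. The certificate then yields

$$|w|^2\le\langle M,\ell\rangle+\|\Pi\ell\|^2/r+C\sqrt\delta\,N,$$

and hence

$$(1-C\sqrt\delta)\,N\le\langle M,\ell\rangle. \tag{24}$$

*Step 2: A barrier for the score.* Call $\lambda$ a *Pareto eigenvalue* (cf. Ref. [18]) if some $Y\ge0$ satisfies

$$GY\le\lambda K_\infty Y,\qquad Y\cdot GY=\lambda\,Y\cdot K_\infty Y,\qquad X_\infty Y\ne0. \tag{25}$$

There are finitely many such $\lambda$. Indeed, $GY=\lambda K_\infty Y$ on the support of $Y$. For a fixed support, distinct values of $\lambda$ therefore give orthogonal nonzero vectors $X_\infty Y$, of which there can be at most $T$.

Fix $1/k<\rho_1<\rho_2<\rho_0$ so that $\rho/(1+\rho/r)$ is not a Pareto eigenvalue for any $\rho\in[\rho_1,\rho_2]$. When $M\ne0$, Eq. (18) gives

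$$\dot\rho=\frac{2\left(J-k\rho\langle M,\ell\rangle\right)}{\|M\|^2}\ge-\frac{k\rho^2}2. \tag{26}$$

We claim that, for small enough $\delta$, we have $\dot\rho>0$ at every good time with $\rho\in[\rho_1,\rho_2]$.

Suppose not. Take counterexamples with $\delta\to0$, rescaled by homogeneity so that $\|M\|=1$ and $N=\rho$. From $\dot\rho\le0$ we get $k\|\ell\|^2\le J\le k\rho\|\ell\|$. Thus $\|\ell\|\le\rho$ and $J\le k\rho_0N$, so Eq. (23) applies.

The quantities $\rho,w,Y,Y',M,\Pi\ell,\|\ell\|$ are bounded and lie in fixed finite-dimensional spaces. Pass to a subsequence on which they converge, and call the last two limits $\bar\ell$ and $h$. In the limit,

$$\|\bar\ell\|\le h\le\rho,\qquad w=UY,\qquad X_\infty Y'=M+\bar\ell/r,$$

while $GY\le X_\infty^\intercal\bar\ell$ and $X_\infty^\intercal\bar\ell\ge0$. Therefore

$$\rho+\frac{h^2}r=Y\cdot GY\le Y\cdot X_\infty^\intercal\bar\ell\le Y'\cdot X_\infty^\intercal\bar\ell=\langle M,\bar\ell\rangle+\frac{\|\bar\ell\|^2}r\le\rho+\frac{h^2}r .$$

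All three inequalities are equalities. The last one forces $\bar\ell=\rho M$, so $\bar\ell=\lambda X_\infty Y'$ with $\lambda=\rho/(1+\rho/r)$. The middle one then says $(Y'-Y)\cdot K_\infty Y'=0$. Since $K_\infty\ge0$ and $0\le Y'-Y\le Y'$, this implies $\|X_\infty(Y'-Y)\|^2=0$. Hence $\bar\ell=\lambda X_\infty Y\ne0$, and the first equality completes Eq. (25). This contradicts the choice of $[\rho_1,\rho_2]$, and proves the claim.

The score starts above $\rho_2$. Inside $[\rho_1,\rho_2]$ it can decrease only at times that are not good, and by Eq. (26) the total decrease is at most $\delta k\rho_2^2/2$. For small $\delta$ this is less than $\rho_2-\rho_1$. Therefore $\rho>\rho_1$ for all $t\ge t_0$.

*Step 3: Growth.* At a good time, either $J>k\rho_0N$, or Eq. (24) holds. In the second case, $\|M\|\le\sqrt{N/\rho_1}$ gives

$$J\ge k\|\ell\|^2\ge k\rho_1(1-C\sqrt\delta)^2N .$$

Since $k\rho_1>1$, both cases give $J\ge(1+c)N$ for small $\delta$. By Eq. (18), $\dot N\ge2cN$ at good times. At the remaining times, which have finite measure, $\dot N\ge-2N$. Hence $N\to\infty$. □

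The two theorems now follow.

*Proof of Theorem 2.* If $K_\infty\ne K_*$, then Eq. (20) holds for some $\xi\ge0$. By Lemmas 5 and 6, $|w|^2\ge N\to\infty$ on a nonempty open set of neurons. This set has positive measure because $\pi$ has full support. Eq. (17) and Fatou's lemma give $\|W(t)\|\to\infty$, contradicting Lemma 1. □

*Proof of Theorem 1.* Use the constants of Section IV with $B=1+(\int|\omega|^2d\pi)^{1/2}$. By Lemma 3 and Theorem 2, the infinite network has $V\to F_*\in\mathcal C$. Choose $d>0$ so that $(F_*-2d,F_*)$ contains no point of $\mathcal C$. Then choose a time $t_*$ at which the infinite network has $V(t_*)>F_*-d/2$.

Let $d_n$ be the 2-Wasserstein distance between $\pi$ and the empirical distribution of the rows of $\sqrt n\,W(0)$. An optimal coupling realizes the finite and infinite networks as two solutions on one population, with initial weights at distance $d_n$. This is legitimate because the embeddings into that population are linear isometries that commute with rectification.

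By Lipschitz dependence on $[0,t_*]$, there is a $\delta_0\in(0,1)$, independent of $n$, such that $d_n\le\delta_0$ implies $V(t_*)>F_*-d$ for the finite network. Assume that $d_n\le\delta_0$.

Since $V$ increases to a point of $\mathcal C$, it must converge to $F_*$. By Eq. (11), $c\Delta^2\le F_*-V\to0$. Eq. (15) now gives $X(t)\to X_\infty$, and Lemma 3 gives

$$W_\infty=X_\infty U^\intercal,\qquad L_\infty=X_\infty X_\infty^\intercal,\qquad F(X_\infty)=F_* .$$

As $L_\infty$ is positive semidefinite, complementarity shows that $X_\infty$ maximizes $\mathcal F(W_\infty,L_\infty,\cdot)$. This proves statement 1) and primal optimality.

For dual optimality we use the saddle point argument of Ref. [5]. By Eq. (5), $R(W_\infty,L)\ge F_*$ for all $L$, with equality at $L_\infty$. Given any $W$, let $\tilde X\ge0$ maximize $\langle WU,X\rangle-\|XX^\intercal\|^2/4$, and set $\tilde L=\tilde X\tilde X^\intercal$. The first-order conditions show that $\tilde X$ also maximizes the concave function $\mathcal F(W,\tilde L,\cdot)$. Hence $R(W,\tilde L)\le F(\tilde X)\le F_*$, which completes statement 2).

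For $t\ge t_*$ we have $\operatorname{dist}(V,\mathcal C)=F_*-V<d$. Eqs. (11) and (14) give

$$\dot V\ge c(F_*-V)^{2\theta}\ge c'(F_*-V)^2.$$

Together with boundedness on $[0,t_*]$, this yields $F_*-F\le F_*-V\le C/(1+t)$. Statement 3) follows from Eq. (2).

Finally, $\mathbb E\,d_n\to0$ because $\pi$ has a finite second moment, so $\Pr(d_n>\delta_0)\to0$. Also, $d_n$ is an $n^{-1/2}$-Lipschitz function of the $n$ samples. If $\pi$ is Gaussian, concentration of measure gives $\Pr(d_n>\delta_0)\le Ce^{-cn}$. □

## VII. Conclusion

We have shown that a wide nonlinear network with local plasticity rules reaches the global optimum of the principle from which it was derived. Width and fast inhibition play different roles. In the infinite network, every feature direction remains present in some neurons at every finite time. Fast inhibition keeps their lateral memories from cancelling the advantage of a missing feature. The finite list of steady-state values then turns approximation of the infinite network into exact optimality of a finite one.

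The required ratio of time scales is independent of the data, but the required width and time are not. Our proof gives no explicit bounds on them, and the hardness result of Ref. [9] suggests that they cannot both be modest for all datasets.

Several cases remain open. The results of Section IV hold for every $r>1$, but our proof of Lemma 5 uses $r\ge2$. The topological argument needs initial weights of both signs, and does not cover projection of $W$ onto the nonnegative orthant during learning. We have also not treated synaptic competition or a nonzero correlation target $D$. For general $D$, the objective is no longer a function of $X^\intercal X$ alone, so width may not have the same effect.

## References

[1] P. Földiák, "Forming sparse representations by local anti-Hebbian learning," *Biological Cybernetics*, vol. 64, no. 2, pp. 165–170, 1990.

[2] C. Pehlevan and D. B. Chklovskii, "A Hebbian/anti-Hebbian network derived from online non-negative matrix factorization can cluster and discover sparse features," in *48th Asilomar Conference on Signals, Systems and Computers*, 2014, pp. 769–775.

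[3] C. Pehlevan, A. M. Sengupta, and D. B. Chklovskii, "Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks?" *Neural Computation*, vol. 30, no. 1, pp. 84–124, 2018.

[4] H. S. Seung and J. Zung, "A correlation game for unsupervised learning yields computational interpretations of Hebbian excitation, anti-Hebbian inhibition, and synapse elimination," *arXiv:1704.00646*, 2017.

[5] K. L. Luther, R. Yang, and H. S. Seung, "Unsupervised learning by a 'softened' correlation game: duality and convergence," in *53rd Asilomar Conference on Signals, Systems, and Computers*, 2019.

[6] V. Centorrino, F. Bullo, and G. Russo, "Similarity matching networks: Hebbian learning and convergence over multiple time scales," *arXiv:2506.06134*, 2025.

[7] D. Lipshutz and R. J. Lipshutz, "Global stability of a Hebbian/anti-Hebbian network for principal subspace learning," *arXiv:2601.13170*, 2026.

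[8] R. Y. Zhang, "Nonnegative low-rank matrix recovery can have spurious local minima," *arXiv:2505.03717*, 2025.

[9] P. J. C. Dickinson and L. Gijben, "On the computational complexity of membership problems for the completely positive cone and its dual," *Computational Optimization and Applications*, vol. 57, pp. 403–415, 2014.

[10] L. Chizat and F. Bach, "On the global convergence of gradient descent for over-parameterized models using optimal transport," in *Advances in Neural Information Processing Systems*, 2018.

[11] S. Wojtowytsch, "On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime," *arXiv:2005.13530*, 2020.

[12] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[13] C. Pehlevan, S. Mohan, and D. B. Chklovskii, "Blind nonnegative source separation using biological neural networks," *arXiv:1706.00382*, 2017.

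[14] H. S. Seung, T. J. Richardson, J. C. Lagarias, and J. J. Hopfield, "Minimax and Hamiltonian dynamics of excitatory-inhibitory networks," in *Advances in Neural Information Processing Systems*, 1998, pp. 329–335.

[15] H. S. Seung, "Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation," *arXiv:1903.02536*, 2019.

[16] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM Journal on Optimization*, vol. 17, no. 4, pp. 1205–1223, 2007.

[17] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," *arXiv:1901.07516*, 2019.

[18] A. Seeger, "Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions," *Linear Algebra and its Applications*, vol. 292, pp. 1–14, 1999.
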